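# Exact Hits, Near Hits and a Complexity Dichotomy for the Extended Weber Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The $q$-th power Weiszfeld algorithm ($1\le q<2$) gets stuck when an iterate lands on a data point, and de-singularity methods repair the step at such points. We show that exact hits are negligible and that the real obstacle is near hits, whose effect depends sharply on $q$. For $q=1$, we construct planar integer instances with $O(n)$ points and polynomial bit length on which $2^n$ iterations do not reach approximation ratio $2-2^{-n}$. This happens from the centroid, and also with probability $1-2^{-n}$ from a random start, with or without de-singularity steps. For every fixed rational $q\in(1,2)$, we prove that a random start gives a $(1+\varepsilon)$-approximation on every instance, in an expected number of iterations polynomial in the bit length and $\log(1/\varepsilon)$. Both results use a third one: for every $1\le q<2$, the Weiszfeld operator is finite-to-one on the affine hull of the data.

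## 1 Introduction

Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$ be distinct points, not all on one line, with multiplicities $\xi_i>0$. The extended Weber location problem is to minimize

$$
C_q(y)=\sum_{i=1}^m\xi_i\|y-x_i\|^q,\qquad 1\le q<2. \tag{1}
$$

We write $M$ for the unique minimum point and $H$ for the convex hull of $X$. The standard solver, the $q$-th power Weiszfeld algorithm, iterates $y_{(k+1)}=T(y_{(k)})$, where

$$
T(y)=\frac1{L(y)}\sum_i\xi_i\|y-x_i\|^{q-2}x_i,\qquad L(y)=\sum_i\xi_i\|y-x_i\|^{q-2}. \tag{2}
$$

### 1.1 The Singularity Problem

The operator $T$ extends continuously to the data by $T(x_i)=x_i$. An orbit that hits a non-optimal data point therefore stays there, and its starting point is called *bad*. Ostresh [1978] and Vardi and Zhang [2001] gave descent steps out of the data points for $q=1$. The algorithm $q$PWAWS of Lai, Wu, Fang and Chen [2024] does so for all $1\le q<2$.

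By a **Weiszfeld-type algorithm** we mean any iteration that applies $T$ outside $X$ and does not increase the cost at points of $X$. This includes the plain algorithm, the Vardi–Zhang algorithm and $q$PWAWS. Iterations are counted in exact arithmetic.

### 1.2 The Significance and Difficulty of Near Hits

Lai et al. [2024] motivate their method by three assertions: bad starting points may be dense in an open region, random restarts do not cure the problem, and powers $q>1$ can be preferable to $q=1$. Behind these lies a basic question. *How many iterations can the singularities cost?*

A convergence proof does not answer it. An iterate very close to a data point triggers no de-singularity step, yet it moves very little. Leaving from distance $r$ takes about $\log(1/r)$ iterations if $q=1$ and about $\log\log(1/r)$ if $q>1$.

Thus an exponential delay for $q=1$ requires a doubly exponentially close approach. This is much closer than anything that can be written into an input of polynomial length, so the iteration has to produce it. For $q>1$ the difficulty is the opposite one. Each passage near a data point compresses nearby orbits, and one must show that this does not make successive delays grow geometrically.

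### 1.3 Our Results

1. **Exact hits are negligible.** For all $1\le q<2$, the operator $T$ is finite-to-one on the affine hull of $X$. The bad set is closed and nowhere dense, and it is countable within that hull (Theorem 1 and Corollary 2).
2. **For $q=1$, near hits cost exponential time.** Every Weiszfeld-type algorithm can need $2^{\Omega(m)}$ iterations to reach any fixed approximation ratio below $2$. This holds in the plane, for inputs of polynomial length, from the centroid or from a random start (Theorem 3). The centroid itself always has ratio at most $2$.
3. **For $1<q<2$, near hits cost polynomial time.** For fixed rational $q$, every Weiszfeld-type algorithm takes polynomially many iterations in expectation from a random start, on every instance. The failure probability decays doubly exponentially (Theorem 6).

So the first assertion above is ruled out. The second holds in a strong quantitative form for $q=1$, and the third becomes a separation between polynomial and exponential time.

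## 2 Related Works on the Weiszfeld Algorithms

### 2.1 Descent and Convergence

For $y\notin X$, concavity of $t\mapsto t^{q/2}$ gives

$$
C_q(z)\le C_q(y)+\tfrac q2\sum_i\xi_i\|y-x_i\|^{q-2}\big(\|z-x_i\|^2-\|y-x_i\|^2\big).
$$

The right side is smallest at $z=T(y)$, which yields the classical descent inequality

$$
C_q(T(y))\le C_q(y)-\frac{\|\nabla C_q(y)\|^2}{2qL(y)}. \tag{3}
$$

Every orbit of $T$ that avoids the non-optimal data points converges to $M$ [Kuhn, 1973; Aftab et al., 2015; Lai et al., 2024].

### 2.2 The Set of Bad Starting Points

For $q=1$, Kuhn [1973] claimed that the bad set is countable. Chandrasekaran and Tamir [1989] gave counterexamples and conjectured countability within the affine hull. Brimberg [1995] published a proof, Cánovas et al. [2002] found counterexamples to its steps, and Brimberg [2003] published a revision. Our argument is independent of these, covers every power, and gives the finiteness of all fibers that Theorem 6 needs.

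### 2.3 Rates and Lower Bounds

For $q=1$, Katz [1974] showed that the final convergence can be sublinear. This concerns high accuracy, whereas Theorem 3 concerns a constant factor. Beck and Sabach [2015] obtain an $O(1/k)$ rate with a data-dependent constant by starting below the cost of every data point, which avoids near hits. Cohen et al. [2016] solve the problem in nearly linear time by a different method.

Theorem 3 is similar in spirit to the exponential lower bounds for $k$-means [Vattani, 2011] and for randomly initialized gradient descent near saddle points [Du et al., 2017]. Those objectives are nonconvex, and the constructions are different. We know of no earlier superpolynomial lower bound at constant accuracy for Weiszfeld's algorithm, and of no earlier polynomial bound for it from a random start.

## 3 Complexity of the Singularity Problem

The analysis has four steps:

1. Determine the size of the fibers of $T$.
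2. For $q=1$, build an instance that focuses most orbits onto a non-optimal data point.
3. For $q>1$, bound the time spent away from the data and the compression near them.
4. Combine these bounds into a global iteration bound.

### 3.1 Exact Hits

**Theorem 1 (Finite Fibers).** *Let $1\le q<2$ and $z\in\mathbb R^d$. The set $T^{-1}(z)$ has finitely many points in the affine hull of $X$, and it has Lebesgue measure zero in $\mathbb R^d$.*

See Supplementary A.1 for the proof. Once $\|y-z\|$ is fixed, the equation $T(y)=z$ becomes the optimality condition of a strictly concave program. This places the fiber, within the affine hull, on one analytic arc.

**Corollary 2.** *The bad set is closed, has measure zero and is nowhere dense. Its intersection with the affine hull of $X$ is countable.*

See Supplementary A.2 for the proof.

### 3.2 Exponential Time for $q=1$

**Theorem 3 (Exponential Lower Bound).** *Let $q=1$ and $n\ge2$. In each of the two cases below there is a non-collinear planar instance with at most $9n+15$ points, integer coordinates, positive integer multiplicities and bit length $n^{O(1)}$, on which every Weiszfeld-type algorithm satisfies*

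$$
C_1(y_{(k)})>(2-2^{-n})\,C_1(M)\qquad\text{for all }k\le2^n. \tag{4}
$$

*(a) The start is any point of the plane at distance at least $2^{-n}\operatorname{diam}X$ from $X$, with finitely many exceptions. On the same instance, a uniformly random start in $H$ satisfies (4) with probability at least $1-2^{-n}$.*

*(b) The start is the centroid $\bar x=\sum_i\xi_ix_i/\sum_i\xi_i$.*

See Supplementary A.3 for the proof. We prescribe an orbit that visits $3(n+1)$ stations and then lands on a non-optimal data point. Two light data points beside each station control the Jacobian there, and we make the Jacobians in each block of three stations multiply to zero. Each block then squares the distance to the prescribed orbit. All these requirements reduce to rational *linear* equations in the multiplicities, which keeps the input short.

The constant $2$ in (b) is optimal, because $C_1(\bar x)\le C_1(M)+\sum_i\xi_i\|\bar x-M\|\le2C_1(M)$. By (a), even $2^{n/2}$ independent restarts all fail with probability at least $1-2^{-n/2}$.

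### 3.3 Progress and Escape for $1<q<2$

Constants in this subsection and the next may depend on $q$. For $y\ne M$, put

$$
\Phi(y)=C_q(y)-C_q(M),\qquad e(y)=\min\Big\{1,\ \min_i\frac{\|y-x_i\|}{\|y-M\|}\Big\}.
$$

**Lemma 4.** *Let $1<q<2$ and $0<\varepsilon,\theta<1$. Along any orbit of $T$, the number of indices $k$ with $\Phi(y_{(k)})>\varepsilon\Phi(y_{(0)})$ and $e(y_{(k)})\ge\theta$ is*

$$
O\big(m\log(2/\varepsilon)+m^2\log\log(8/\theta)\big).
$$

See Supplementary A.4 for the proof.

From now on $q$ is a fixed rational number in $(1,2)$, and the coordinates and multiplicities are integers. Let $\tau$ be their total bit length plus $\lceil\log_2(1/\varepsilon)\rceil$, where $\varepsilon\in(0,1)$ is the target accuracy.

For the next lemma, rescale by a power of $2$ so that $\frac12<\operatorname{diam}H\le1$. Put $\alpha=(3-q)/2$, so that $2-q<\alpha<1$. For a connected set $K\subseteq H$ with more than one point, define

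$$
\nu(K)=\log_2(2/\operatorname{diam}K)\ge1 .
$$

**Lemma 5.** *There are a number $Q=2^{\tau^{O(1)}}$ and radii $2^{-Q}\le\delta_2\le\delta_1\le\frac12$ such that the following hold for every such $K$.*

*(a) $\nu(T(K))\le Q\,\nu(K)$.*

*Suppose further that $x_i\ne M$, $y\in H$ and $0<r=\|y-x_i\|\le\delta_1$.*

*(b) $\|T(y)-x_i\|\ge r^\alpha$.*

*(c) If $T(y)\in K$, then $\nu(T(K))\le\nu(K)+Q\log_2(1/r)$.*

*(d) If $\|T(y)-x_i\|\ge\delta_1$, and some $z\in H$ with $C_q(z)\le C_q(T(y))$ lies within $\delta_2$ of $x_j$, then $C_q(x_j)<C_q(x_i)$.*

See Supplementary A.5 for the proof. Part (a) is a quantitative form of Theorem 1. Part (c) improves its multiplicative loss to an additive one during an escape, which prevents delays from compounding.

### 3.4 Polynomial Time for $1<q<2$

Let $\mathcal S_k=\{y\in H: C_q(T^k(y))>(1+\varepsilon)C_q(M)\}$ be the set of starts that are unfinished after $k$ steps.

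**Theorem 6 (Polynomial Upper Bound).** *For each rational $q\in(1,2)$ there is a polynomial $P=P(\tau)$ with the following properties. For every instance and every $k\ge P$, the set $\mathcal S_k$ is a union of at most $(2k)^{kP}$ sets of diameter at most $2^{-2^{k/P}}$. Moreover, every Weiszfeld-type algorithm started uniformly in $H$ satisfies*

$$
\Pr\big[C_q(y_{(k)})>(1+\varepsilon)C_q(M)\big]\le2^{-2^{k/P}} .
$$

*In particular, it reaches ratio $1+\varepsilon$ in $\tau^{O(1)}$ iterations in expectation.*

See Supplementary A.6 for the proof. Uniformity refers to volume in the affine hull. No general position is assumed, and $M$ may be a data point.

## 4 Conclusions and Future Works

The cost of the singularity problem comes from near hits, which de-singularity steps do not detect. For $q=1$ they can keep the algorithm at the trivial approximation ratio for exponentially many iterations, even under random restarts. For fixed rational $q>1$, a random start reduces their cost to a polynomial.

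Three questions remain open here:

1. The multiplicities in Theorem 3 are written in binary and differ widely in size. Does the bound persist with unit multiplicities?
2. The construction relies on exact identities. Does the case $q=1$ become polynomial at constant accuracy when the *data* are perturbed?
3. The polynomial in Theorem 6 comes from general bounds in real algebraic geometry. What is its true order, and what happens for irrational $q$?

# Supplementary Material

## A Proofs

Throughout, $V$ is the linear space parallel to the affine hull of $X$.

### A.1 Proof of Theorem 1

We may assume that the fiber contains a point outside $X$. Translate so that $z=0$, and let $I=\{i:x_i\ne0\}$. By (2), a combination of the $x_i$, $i\in I$, with strictly positive coefficients equals $0$. These vectors span $V$, which is now the affine hull. For $\beta\in V$ put

$$
\ell_i(\sigma,\beta)=\sigma+(1-\sigma)\|x_i\|^2-2x_i^\top\beta .
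$$

Let $\sigma$ range over an open interval containing $[0,1]$ on which $\ell_i(\sigma,0)>0$ for all $i\in I$.

The polyhedron $\{\beta\in V:\ell_i(\sigma,\beta)\ge0,\ i\in I\}$ is bounded. Indeed, a recession direction satisfies $x_i^\top\beta\le0$ for all $i\in I$, and the positive relation then forces $\beta=0$.

Maximize $\sum_{i\in I}\xi_i\ell_i^{q/2}$ over this polyhedron. At a maximizer all $\ell_i$ are positive: otherwise, moving a fraction $t$ of the way to $0$ gains order $t^{q/2}$ and loses only $O(t)$. In the interior the Hessian is negative definite on $V$. Hence

$$
\sum_{i\in I}\xi_i\,\ell_i(\sigma,\beta)^{q/2-1}x_i=0
$$

has exactly one interior solution $\beta(\sigma)$. By the implicit function theorem, $\beta(\sigma)$ is real analytic.

Let $\pi$ be the orthogonal projection onto $V$, and put $\sigma(y)=\|y\|^2/(1+\|y\|^2)$. For $\sigma=\sigma(y)$ we have $\ell_i(\sigma,(1-\sigma)\pi y)=(1-\sigma)\|y-x_i\|^2$. So every $y\notin X$ with $T(y)=0$ satisfies

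$$
(1-\sigma(y))\,\pi y=\beta(\sigma(y)). \tag{5}
$$

A solution $y\in V$ of (5) is determined by $\sigma(y)\in[0,1)$, and this number is a zero of

$$
f(\sigma)=\|\beta(\sigma)\|^2-\sigma(1-\sigma).
$$

The analytic function $f$ is positive for $\sigma<0$, so it has finitely many zeros in $[0,1]$. This proves the first claim. In particular, the analytic equation (5) does not hold identically on $\mathbb R^d$, so its solution set has measure zero. ∎

### A.2 Proof of Corollary 2

The bad set is $\mathcal B=\bigcup_{k\ge0}T^{-k}(X\setminus\{M\})$. Since $T$ maps into $H$, Theorem 1 shows that $\mathcal B$ is countable within the affine hull. It also shows that $\mathcal B=T^{-1}(\mathcal B\cap H)$ is null.

If $y\notin\mathcal B$, its orbit converges to $M$ by Section 2.1. Thus $C_q(T^k(y))<\min_{x_i\ne M}C_q(x_i)$ for some $k$. By continuity this holds on a neighborhood of $y$. It holds at no bad point, because costs are non-increasing and data points are fixed. So $\mathcal B$ is closed, and a closed null set is nowhere dense. ∎

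### A.3 Proof of Theorem 3

Put $N=3(n+1)$. We construct rational instances. Clearing denominators rescales the orbits and preserves cost ratios.

We choose two small parameters, first $h$ and then $\rho$. Every number defining the instance is a rational function of the current parameter, formed by a bounded number of nested sums, products, quotients and determinants of polynomial size. Its degree and coefficient bit length are therefore $n^{O(1)}$.

By Cauchy's root bound, such a function has constant sign on an interval $(0,2^{-n^{O(1)}}]$. If it is regular at $0$, it is also $2^{n^{O(1)}}$-Lipschitz on such an interval. Hence all smallness requirements below are met by powers of $2$ with $n^{O(1)}$ bits. Once $h$ is fixed, $O(\cdot)$ hides factors $2^{n^{O(1)}}$ that are independent of $\rho$, and we take $1/\rho$ larger than these factors.

**Step 1: a skeleton on the line.** Put $s_j=1+jh$. For $0\le j<N$ define

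$$
\sigma_j=s_{j-1}^{-2},\qquad \lambda_j(t)=1/s_j+\sigma_j(s_{j+1}-t).
$$

For $1\le j<N$ write $\lambda_j(t)-\lambda_{j-1}(t)=2k_j(t-b_j)$. Then

$$
2k_j=\sigma_{j-1}-\sigma_j,\qquad 2k_j(s_j-b_j)=\frac{h^2}{s_{j-1}^2s_j}.
$$

Thus $k_j/h\to1$ and $(s_j-b_j)/h\to\frac12$ as $h\to0$. Let $\mu=\lambda_0(1)/2$. The *skeleton* consists of the following masses $v$ at positions $u$:

- mass $h/2$ at each of the two points $1-\mu/h\pm1$;
- mass $k_j$ at $b_j$, for $1\le j<N$;
- mass $v_R=\sigma_0+h-\sum_jk_j$ at the point $u_R$ defined by $\sum_jk_j(b_j-1)+v_R(u_R-1)=\mu$.

As $h\to0$, we have $\mu\to\frac12$, $v_R\to1$ and $u_R\to\frac32$. The cost $c(t)=\sum v|u-t|$ has value $2\mu$ and slope $-\sigma_0$ at $t=1$. Its slope jumps by $2k_j$ at $b_j$. So $c=\lambda_j$ near $s_j$ for $0\le j<N$. Together with the definition of $u_R$, this gives

$$
\sum v\operatorname{sgn}(u-s_j)(u-s_{j+1})=\frac1{s_j},\qquad \sum v(u-1)=0. \tag{6}
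$$

Define $g_j$ by

$$
2hg_j=\sum v\frac{u-s_{j+1}}{|u-s_j|}=\sigma_j-h\sum\frac{v}{|u-s_j|}. \tag{7}
$$

The right side tends to $1$. Also $c(s_N)\to1$ and $c(u_R)\to\frac12$.

Fix $h$ so small that all masses and all $g_j$ are positive, each $b_j$ lies in the middle third of $[s_{j-1},s_j]$, the two left positions are negative, $u_R>s_N+h$, and

$$
c(s_N)>(2-2^{-n-1})\,c(u_R). \tag{8}
$$

**Step 2: bending the line into a circle.** Put $\eta=\rho^{15}$ and $\kappa=\eta^2$. Regard the skeleton masses as unknowns again, and add:

- unknown masses $\rho g_j^\pm$ at $s_j\pm\rho$, for $0\le j<N$;
- mass $\rho$ at $s_N$;
- mass $\eta^4$ at each of the two *remote* positions $\pm1/\kappa$.

Replace every position $\hat u$ by the *node* $u=\hat u/(1-\kappa^2\hat u^2/4)$. Then

$$
|1-\mathrm i\kappa u|=\frac{1+\kappa^2\hat u^2/4}{1-\kappa^2\hat u^2/4}
$$

is rational. From now on, unindexed sums run over all nodes $u$ with their masses $v$.

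Let $t_N$ be the node obtained from $s_N$. For $0\le j<N$ define the *stations* $t_j$ and the rational numbers $R_j$ by

$$
t_j=s_j-\frac{\eta^2}{4s_j},\qquad R_j=|t_j+\mathrm i\eta|=s_j+\frac{\eta^2}{4s_j}.
$$

Identify $\mathbb R^2$ with $\mathbb C$ and put $\varphi(z)=z/(1-\mathrm i\kappa z)$. Using inversion to keep distances rational is a classical device; see Solymosi and de Zeeuw [2010].

The data are the points $\varphi(u)$ with multiplicities $v|1-\mathrm i\kappa u|$, together with $\varphi(-\mathrm i\eta)$ with multiplicity $\eta$. These are $3N+6=9n+15$ points. All but one lie on a circle, so they are not collinear.

We have $\varphi(u)-\varphi(z)=(u-z)/((1-\mathrm i\kappa u)(1-\mathrm i\kappa z))$. Substituting this into (2) shows that, for $\varphi(z)\notin X$, the equation $T(\varphi(z))=\varphi(w)$ is equivalent to

$$
\Psi(z,w):=\sum v(1+\mathrm i\kappa u)\frac{u-w}{|u-z|}-\eta\,\frac{w+\mathrm i\eta}{|z+\mathrm i\eta|}=0 .
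$$

Write $\Psi(z,w)=A(z)-wB(z)$. Then $F=A/B$ is the conjugate map $\varphi^{-1}\circ T\circ\varphi$.

For $0\le j<N$ we impose the following equations, with numbers $\gamma_j$ to be chosen in Step 3:

$$
\sum v\operatorname{sgn}(u-t_j)(u-t_{j+1})=\frac{1-\eta t_jt_{j+1}}{R_j}, \tag{9}
$$

$$
\sum v\frac{u-t_{j+1}}{|u-t_j|}=\frac{\eta t_{j+1}}{R_j}, \tag{10}
$$

$$
\rho\sum v\frac{u-t_{j+1}}{(u-t_j)|u-t_j|}=\rho\gamma_j, \tag{11}
$$

$$
\sum v(u-t_0)=0. \tag{12}
$$

**Step 3: annihilating the Jacobians.** Assume (9)–(11), and abbreviate $t=t_j$, $w=t_{j+1}$, $R=R_j$, $\gamma=\gamma_j$. Put $G(t)=\sum v(u-w)/|u-t|$. For real arguments,

$$
\operatorname{Re}\Psi=G-\frac{\eta w}{R},\qquad
\operatorname{Im}\Psi=\eta^2\Big(tG+\sum v\operatorname{sgn}(u-t)(u-w)-\frac1R\Big).
$$

Thus (9) and (10) give $F(t_j)=t_{j+1}$, while (11) says $G'(t_j)=\gamma$. Equation (10) also gives $B(t)=(1+\mathrm i\kappa w)\operatorname{Re}B(t)$, and $\operatorname{Re}B(t)>0$.

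At a real point, the distances to the nodes have zero derivative in the imaginary direction. Hence the real Jacobian of $\Psi(\cdot,w)$ at $t$ is

$$
D_j=\begin{pmatrix}
\gamma+\eta tw/R^3 & \eta^2w/R^3\\
\eta^2\,(t\gamma+\eta w/R+t/R^3) & \eta^3/R^3
\end{pmatrix},
$$

with

$$
\det D_j=\frac{\eta^3}{R^3}\Big((1-\eta tw)\gamma-\frac{\eta^2w^2}{R}\Big).
$$

Let $J_j$ be $D_j$ followed by complex multiplication by $(1+\mathrm i\kappa w)^{-1}$. Then $DF(t_j)$ is a positive multiple of $J_j$. Note that $J_j$ depends on the masses only through $\gamma_j$.

For $j\not\equiv1\pmod3$, choose $\gamma_j=\eta^2w^2/(R(1-\eta tw))$. Then $J_j$ has rank one, and $J_j/\eta\to\operatorname{diag}(s_{j+1}/s_j^2,\,0)$ as $\rho\to0$.

For $j\equiv1\pmod3$, consider $J_{j+1}J_jJ_{j-1}$. Its outer factors have rank one and nonzero $(1,1)$ entries, so the product vanishes if its $(1,1)$ entry does. That entry, divided by $\eta^2$, is affine in $\gamma_j$. Since $J_j\to\operatorname{diag}(\gamma_j,0)$ for fixed $\gamma_j$, the slope has a positive limit and the intercept tends to $0$. Let $\gamma_j$ be the root.

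All $\gamma_j$ are now rational functions of $\rho$ that vanish at $0$, and (9)–(11) imply

$$
DF(t_{j+2})\,DF(t_{j+1})\,DF(t_j)=0\qquad(j=0,3,\dots,N-3). \tag{13}
$$

**Step 4: positive multiplicities.** Equations (9)–(12) form a linear system $E(\rho)\mathbf v=\mathbf e(\rho)$ in the skeleton masses and the $g_j^\pm$. The two nodes beside $t_j$ satisfy $u-t_j=\pm\rho+O(\eta^2)$, so all entries are regular at $\rho=0$.

At $\rho=0$, equations (9) and (12) become (6). Equations (10) and (11) become

$$
\sum_{\text{skeleton}}v\frac{u-s_{j+1}}{|u-s_j|}=h(g_j^++g_j^-),\qquad h(g_j^--g_j^+)=0 .
$$

By (7), the masses of Step 1 together with $g_j^\pm=g_j$ form a strictly positive solution $\mathbf v_0$.

We claim that $E(0)$ has full row rank. It is block triangular with an invertible block for the $g_j^\pm$, so it suffices to check the rows of (6). Suppose that

$$
f(u)=a_*(u-1)+\sum_{j=0}^{N-1}a_j\operatorname{sgn}(u-s_j)(u-s_{j+1})
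$$

vanishes at all skeleton positions. On $u<1$ it is affine with two zeros, so it vanishes there. Hence $f(u)=2\sum_{j:\,s_j<u}a_j(u-s_{j+1})$ away from the $s_j$. Evaluating at $b_1,\dots,b_{N-1},u_R$ in turn gives $a_0=\dots=a_{N-1}=0$, and then $a_*=0$.

Consequently

$$
\mathbf v=\mathbf v_0+E^\top(EE^\top)^{-1}(\mathbf e-E\mathbf v_0)=\mathbf v_0+O(\rho)
$$

is an exact, positive, rational solution for small $\rho$. This completes the instance.

**Step 5: capture and delay.** On the disk $|z-t_j|\le\rho/2$, with $j<N$, the two adjacent nodes have mass $O(\rho)$ and distance at least $\rho/3$. All other nodes have distance at least $h/4$. Therefore the derivatives of $A$ and $B$ of order $l=0,1,2$ are $O(\rho^{-l})$, and $1/|B|\le1/\operatorname{Re}B=O(1)$. It follows that $\|DF\|\le\rho^{-2}$ and $\|D^2F\|\le\rho^{-3}$ on these disks.

Let $3\mid j$ and $\delta=|z-t_j|\le\rho^{13}$. Three Taylor expansions and (13) give

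$$
|F^3(z)-t_{j+3}|\le(\rho^{-7}+\rho^{-9}+\rho^{-11})\delta^2\le\rho^{-12}\delta^2 .
$$

Put $x_*=\varphi(t_N)$. Applying this estimate $n+1$ times, and using $|\varphi'|\le2$ near $t_N$, we obtain

$$
|z-t_0|\le\rho^{13}\quad\Longrightarrow\quad |T^N(\varphi(z))-x_*|\le\rho^{\,11+2^{n+1}}. \tag{14}
$$

The multiplicity of $x_*$ is at least $\rho$. If $|y-x_*|\le\rho$, then $|x_i-x_*|\le2|x_i-y|$ for every other data point. So (2) gives

$$
|T(y)-x_*|\le\frac{2\sum_i\xi_i}{\rho}\,|y-x_*|\le\rho^{-2}|y-x_*| .
$$

The orbit in (14) thus remains within $\rho^{11}$ of $x_*$ for $2^n$ more steps. Its cost there is $c(s_N)+O(\rho)$, whereas $C_1(M)\le c(u_R)+O(\rho)$. By (8) and monotonicity of the cost, (4) holds for every orbit of $T$ that passes through a point $\varphi(z)$ with $|z-t_0|\le\rho^{13}$.

**Step 6: part (a).** Let $y$ be at distance at least $1/\eta$ from all data, and multiply the weights $\xi_i/|y-x_i|$ in (2) by $|y|$.

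A non-remote point has modulus $O(1)$, so its weight becomes $\xi_i(1+O(\eta))$. A remote point has modulus at most $\eta^{-2}$ and $|y|/|y-x_i|\le2/\eta$. Its weight is therefore $O(\eta^3)$, and it contributes $O(\eta)$ to the numerator.

By (12), we get $T(y)=t_0+O(\eta)$. Hence $|\varphi^{-1}(T(y))-t_0|\le\rho^{13}$, and Step 5 applies.

The remote points are $(\pm12+16\mathrm i)/(25\kappa)$. Thus $\operatorname{diam}X\ge\eta^{-2}/2$, and $H$ has area at least $\eta^{-4}/4$. For small $\rho$, the radius $1/\eta$ is below $2^{-n}\operatorname{diam}X$, and the disks of this radius around the data cover less than a $2^{-n}$ fraction of $H$.

By Theorem 1, only finitely many starts hit $X$ within $2^n$ steps. From all other starts, every Weiszfeld-type algorithm follows $T$ during these steps. This proves (a).

**Step 7: part (b).** Keep $\eta=\rho^{15}$, but set $\kappa=0$ and omit the remote nodes. Replace the off-line data point by the pair $\pm\mathrm i\eta$, each of multiplicity $\eta/2$. The real axis is now invariant, and on it

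$$
\Psi(t,w)=\sum v\frac{u-w}{|u-t|}-\frac{\eta w}{|t+\mathrm i\eta|}.
$$

Impose (9)–(11) with $\gamma_j=-\eta t_jt_{j+1}/R_j^3$. Replace (12) by $\sum v(u-\bar t)=\eta\bar t$, where $\bar t=t_0+\rho^{13}$. This makes $\bar t$ the centroid. The system at $\rho=0$ is unchanged, so Step 4 again gives positive rational masses.

Along the axis, $T(t_j)=t_{j+1}$ and $T'(t_j)=0$. Hence the estimates of Step 5 apply to the orbit of $\bar t$.

It remains to exclude exact hits. Before step $N$, the orbit is within $\rho^9$ of the stations, so it avoids $X$. For $|t-t_j|\le\rho/2$,

$$
\partial_t^2\Psi(t,t_{j+1})=2\sum v\frac{u-t_{j+1}}{|u-t|^3}+O(\eta)<0,
$$

because the two adjacent nodes give negative terms of order $\rho^{-2}$ and the other terms are $O(1)$. The double zero $t_j$ is thus the only zero of $\Psi(\cdot,t_{j+1})$ in this interval. Since $\bar t\ne t_0$, induction gives $T^N(\bar t)\ne x_*$.

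Finally, for $0<|y-x_*|\le\rho$, the difference $T(y)-x_*$ is a positive multiple of

$$
\sum_{x_i\ne x_*}\xi_i\frac{x_i-x_*}{|x_i-y|}=\sigma_{N-1}+O(\rho)\ne0 .
$$

So no data point is hit during the delay either. ∎

### A.4 Proof of Lemma 4

The Hessian of $\|x\|^q$ has eigenvalues between $q(q-1)\|x\|^{q-2}$ and $q\|x\|^{q-2}$. Taylor's formula with integral remainder gives, for $b\ne0$,

$$
\|a+b\|^q-\|a\|^q-q\|a\|^{q-2}a^\top b\ \asymp\ (\|a\|+\|b\|)^{q-2}\|b\|^2,
$$

where the linear term is read as $0$ if $a=0$. For the lower bound, use $\|a+tb\|\le\|a\|+\|b\|$. For the upper bound, integrate $\big|\|a\|-t\|b\|\big|^{q-2}$ over $[0,1]$, treating $\|a\|\ge2\|b\|$ and $\|a\|<2\|b\|$ separately.

Since $\nabla C_q(M)=0$, summation yields

$$
\Phi(y)\asymp D^2\sum_i\xi_i(\|M-x_i\|+D)^{q-2},\qquad D=\|y-M\|. \tag{15}
$$

The right side increases with $D$, and grows by a factor of at most $9$ when $D$ is tripled. Hence $0\le\Phi\le O(\Phi(y))$ on the ball $B(M,3D)$. By convexity, $\Phi$ is $A\Phi(y)/D$-Lipschitz on $B(M,2D)$, for a constant $A\ge1$. If $e(y)<1$, the nearest data point $x_i$ therefore satisfies

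$$
|\Phi(x_i)-\Phi(y)|\le A\,e(y)\,\Phi(y). \tag{16}
$$

For every $i$, we have $\|M-x_i\|+D\le\|y-x_i\|+2D\le3\|y-x_i\|/e(y)$. So (15) gives $L(y)=O(e(y)^{q-2}\Phi(y)/D^2)$. Convexity gives $\|\nabla C_q(y)\|\ge\Phi(y)/D$. Inserting both bounds into (3), we obtain

$$
\Phi(T(y))\le\big(1-a\,e(y)^{2-q}\big)\,\Phi(y) \tag{17}
$$

for a constant $a>0$.

Put $\theta_0=1/(2A)$ and $\theta_{l+1}=\theta_l^{1/(2-q)}$. By (17), only $O(\log(2/\varepsilon))$ of the counted iterates have $e>\theta_0$.

Now consider an iterate with $\theta_{l+1}<e\le\theta_l$. By (16), $\ln\Phi$ lies within $2A\theta_l$ of one of the numbers $\ln\Phi(x_i)$. By (17), it then drops by at least $a\theta_l$. Since $\Phi$ never increases, there are at most $m(1+4A/a)$ such iterates for each $l$.

Only $O(\log\log(8/\theta))$ values of $l$ have $\theta_l\ge\theta$. The total is thus $O(\log(2/\varepsilon)+m\log\log(8/\theta))$, which implies the stated bound. ∎

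### A.5 Proof of Lemma 5

We use quantifier elimination in the following form [Basu et al., 2006, Chapter 14]. Consider a first-order formula over the reals with one free variable $s$, a bounded number of quantifier blocks, and $\tau^{O(1)}$ variables and polynomials. Let the polynomials have bounded degree and integer coefficients of bit length $\beta$. Then the formula is equivalent to a quantifier-free one whose polynomials have coefficients of bit length $\beta\,2^{\tau^{O(1)}}$. Cauchy's bound on their nonzero roots gives:

> **(E)** If such a formula holds for all sufficiently small $s>0$, then it holds whenever $\log_2(1/s)\ge\beta\,2^{\tau^{O(1)}}$.

Since $q$ is a fixed rational, each power of a norm used below is defined by one extra variable and conditions of bounded degree. Thus $H$, $V$ and the graphs of $C_q$, $T$ and $DT$ are definable with $\tau^{O(1)}$ variables and polynomials. All statements to which we apply (E) therefore have the required form. We enlarge $Q=2^{\tau^{O(1)}}$ as needed.

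**(a)** Let $t$ be a power of $2$ with $\operatorname{diam}K/6<t\le\operatorname{diam}K/3$. Consider the following statement.

> For every $y\in H$ there is $r\in(0,t]$ such that $\|T(z)-T(y)\|\ge s$ for all $z\in H$ with $\|z-y\|=r$.

For a given $y$, Theorem 1 provides a radius $r$ whose sphere misses the fiber of $T(y)$ in $H$. By continuity and compactness, the same $r$ and some $s>0$ work on a neighborhood of $y$. Finitely many such neighborhoods cover $H$, so the statement holds for all small $s$.

By (E), it holds with $\log_2(2/s)\le Q\nu(K)$. For $y\in K$, connectedness provides points of $K$ at every distance $r\le t$ from $y$. Hence $\operatorname{diam}T(K)\ge s$.

**(b)** Translate so that $x_i=0$, and put

$$
g=\sum_{j\ne i}\xi_j\|x_j\|^{q-2}x_j=-\nabla C_q(0)/q\ne0 .
$$

As $y\to0$, formula (2) gives

$$
T(y)=\xi_i^{-1}\|y\|^{2-q}\,(g+o(1)). \tag{18}
$$

Since $\alpha>2-q$, part (b) holds for small $y\ne0$. Since $C_q$ is differentiable at $0$, (18) also gives

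$$
C_q(T(y))<C_q(x_i). \tag{19}
$$

We next show that, for small nonzero $y\in H$,

$$
w=T(y)\notin X\quad\text{and}\quad DT(w)\text{ is injective on }V. \tag{20}
$$

The first assertion follows from (18). Differentiating (2) gives

$$
\frac{L(w)}{2-q}DT(w)=\sum_j\xi_j\|w-x_j\|^{q-4}(x_j-T(w))(x_j-w)^\top
=S+\xi_i\|w\|^{q-4}T(w)w^\top .
$$

Here $S$ collects the terms with $j\ne i$. It tends to $S_0=\sum_{j\ne i}\xi_j\|x_j\|^{q-4}x_jx_j^\top$, which is positive definite on $V$. On $V$, the determinant of the right side is

$$
\det S\cdot\big(1+\xi_i\|w\|^{q-4}w^\top S^{-1}T(w)\big).
$$

By (18), the directions of both $w$ and $T(w)$ tend to that of $g$. Since $g^\top S_0^{-1}g>0$, the determinant is positive for small $y$. This proves (20).

Apply (E) to the statement that (b), (19) and (20) hold for all $y\in H$ with $0<\|y-x_i\|\le s$. We obtain a power of $2$, denoted $\delta_1$, with $2^{-Q}\le\delta_1\le\frac12$, that works for every $x_i\ne M$.

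**(c)** Let $t$ be a power of $2$ with $r/2<t\le r$. The set

$$
Y=\{T(y'):y'\in H,\ t\le\|y'-x_i\|\le\delta_1\}
$$

is compact, and (20) holds at each of its points. So for all small $s$,

$$
\|T(z)-T(w)\|\ge s\|z-w\|\qquad(w\in Y,\ z\in H,\ \|z-w\|\le s).
$$

The constants $t$ and $\delta_1$ have $O(\log(1/r))$ bits. By (E), we can take $s\le1$ with $\log_2(3/s^2)\le Q\log_2(1/r)$.

The connected set $K$ contains $w=T(y)\in Y$, and also a point at distance $s\operatorname{diam}K/3$ from $w$. Hence $\operatorname{diam}T(K)\ge s^2\operatorname{diam}K/3$, which is (c).

**(d)** The set $\{y\in H:\|y-x_i\|\le\delta_1\le\|T(y)-x_i\|\}$ is compact and excludes $x_i$. By (19), $C_q(x_i)-C_q(T(y))$ has a positive lower bound on it. Continuity of $C_q$ gives (d) for all small $\delta_2$, and (E) allows $\delta_2\ge2^{-Q}$. ∎

### A.6 Proof of Theorem 6

Use the normalization of Lemma 5. Call a point *finished* if its cost is at most $(1+\varepsilon)C_q(M)$. We first prove the following claim.

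> Every connected $K_0\subseteq H$ with more than one point contains a start that is finished after $\tau^{O(1)}(1+\log_2\nu(K_0))$ steps.

We follow the connected sets $K=T^j(K_0)$ together with a marked point of $K$, initially arbitrary, and alternate two phases.

**Phase 1.** Iterate until the marked point is finished, in which case we stop, or lies within $\delta_2$ of some $x_i\ne M$. Until then its value of $e$ is at least $\delta_2$.

We have $C_q(M)\ge(\operatorname{diam}H/2)^q$, and $C_q\le(\operatorname{diam}H)^q\sum_i\xi_i$ on $H$. So Lemma 4 applies with accuracy $\varepsilon/(4\sum_i\xi_i)$ and $\theta=\delta_2\ge2^{-Q}$. The phase therefore lasts $\tau^{O(1)}$ steps. By Lemma 5(a), it increases $\log_2\nu(K)$ by at most $\tau^{O(1)}$.

**Phase 2.** Write $\nu=\nu(K)$. By connectedness, we can move the mark to a point of $K$ whose distance $r_0$ from $x_i$ satisfies

$$
\min\{\delta_2,\operatorname{diam}K/3\}\le r_0\le\delta_2 .
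$$

Then $\log_2(1/r_0)\le Q+\nu$. Iterate until the distance $r_l$ from the mark to $x_i$ first exceeds $\delta_1$. Up to that time, Lemma 5(b) gives

$$
\log_2(1/r_l)\le\alpha^l(Q+\nu).
$$

So the phase lasts $O(\log(Q+\nu))$ steps. Apply Lemma 5(a) to its first step and Lemma 5(c) to all later steps. At the end,

$$
\nu(K)\le Q\nu+\frac{Q(Q+\nu)}{1-\alpha}.
$$

Thus $\log_2\nu(K)$ again increases by at most $\tau^{O(1)}$, however long the phase lasts.

By Lemma 5(d), the data point reached in the next Phase 1 has strictly smaller cost than $x_i$. So Phase 2 occurs at most $m$ times. Consequently $\log_2\nu(K)\le\log_2\nu(K_0)+\tau^{O(1)}$ throughout, and the total number of steps is as claimed. The final mark is the image of a point of $K_0$, which proves the claim.

**The unfinished set.** Apply the claim to a connected component $K_0$ of $\mathcal S_k$ with more than one point. Finished points remain finished, so $k<P_0(1+\log_2\nu(K_0))$ for some polynomial $P_0(\tau)$. Hence every component of $\mathcal S_k$ has diameter at most $2^{\,1-2^{k/P_0-1}}$.

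A semialgebraic set defined by $s$ polynomials of bounded degree in $l$ variables has at most $(2s)^{O(l)}$ connected components [Basu et al., 2006, Chapter 7]. Introduce variables for the first $k$ iterates and the associated powers of distances. This expresses $\mathcal S_k$ as a projection of such a set with $s,l\le k\tau^{O(1)}$. So $\mathcal S_k$ has at most $(2k)^{kP_0}$ components, after enlarging $P_0$.

Undo the normalization, which multiplies lengths by at most $2^{\tau^{O(1)}}$. If $H$ has dimension $d'$, it contains a $d'$-simplex with integer vertices, so its volume is at least $1/d'!$. A subset of diameter $\delta\le1$ has volume at most $\delta$. The relative volume of $\mathcal S_k$ is therefore at most

$$
2^{\tau^{O(1)}}\,(2k)^{kP_0}\,2^{-2^{k/P_0-1}} .
$$

For a sufficiently large polynomial $P$ and all $k\ge P$, both this quantity and the component diameters are at most $2^{-2^{k/P}}$.

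Finally, let $y_{(0)}\in H\setminus\mathcal S_k$. A Weiszfeld-type algorithm follows $T$ until it first meets a data point. If that happens by step $k$, the data point equals $T^k(y_{(0)})$ and is finished, and later steps do not increase the cost. In either case $y_{(k)}$ is finished. This gives the probability bound, and summing it over $k$ gives the bound on the expectation. ∎
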